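# Limits of Supervised Feature Selection via Kernel Matrices and Feature Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

BAHSIC uses backward elimination to search for features that maximise the Hilbert-Schmidt Independence Criterion (HSIC). We bound what can be gained by changing its kernel, its criterion or its search strategy. The bound covers adaptive procedures that see the data through finite-precision kernel matrices built from sums over features, through scores of single features, and through eliminations. It assumes no symmetry of the kernels and allows one sample to be reused throughout.

For every $\alpha>0$ we give a noiseless parity problem of fixed order, on $d$ independent features, that exhaustive HSIC maximisation solves with $O(\log d)$ observations. Given $d^{1-\alpha}$ observations, backward elimination based on polylogarithmically many such matrices succeeds with probability at most $\alpha+o(1)$. At inverse polylogarithmic signal strength, the obstruction extends to polylogarithmically many rounds of forward selection and feature reweighting. Examples show that for parities of order $k$, the best sample exponent for elimination in our model is $1-\Theta(1/k)$.

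## 1 Introduction

In supervised feature selection we have $m$ labelled observations of $d$ features, and wish to keep $t$ features that explain the labels. Song et al. (2007) proposed to solve

$$\mathcal T_0=\arg\max_{|\mathcal T|\le t}\ \mathrm{HSIC}(\mathcal T),\tag{1}$$

where $\mathrm{HSIC}(\mathcal T)$ is a kernel estimate of the dependence between the labels and the features in $\mathcal T$. They showed that the estimate is unbiased and concentrated, and approximated (1) by a backward elimination algorithm, BAHSIC. Their framework leaves the kernel, its tuning and the elimination schedule open, and it allows forward and backward steps to be mixed. We ask how close these choices can bring the search to the sample efficiency of (1).

**Selection Problem.** We use the parity of $k$ feature signs, the higher order analogue of the XOR data of Song et al. The label has correlation $\pm\eta$ with this parity. The criterion is well suited to the task: for fixed $k$, the maximiser in (1) is correct after $O(\eta^{-4}\log d)$ observations. A set that misses even one relevant feature is independent of the label, so its population HSIC is zero.

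**Search Procedure.** BAHSIC and its relatives extract two kinds of numbers from the data:

**I:** kernel values, each of which involves two observations and all features;

**II:** feature scores, each of which involves, once the kernel matrix is known, one feature and all observations.

We limit the number of bits obtained in each way, and allow arbitrary computation on them. Eliminations are exact and free, and they disclose the whole of the discarded feature.

**Results.** Our main bound (Theorem 3) has the following meaning when $k\ge3$ is fixed, $\eta$ is small and $t=o(d)$. A successful procedure must either read $\Omega(\eta^{-2})$ score bits per feature, or spend about

$$d\,(m\eta^2)^{-1/K}\ \text{ kernel bits per observation},\qquad K=\lfloor (k-1)/2\rfloor .$$

The first amount is within a factor $O(\log d)$ of reading enough raw data for an exhaustive search. For large $k$ and polynomial $m$, the second is close to reading the raw observations.

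Pure backward elimination reads no score bits, and for it the bound also applies to noiseless labels. On binary features, for example, no permutation invariant kernels, no criterion computed from their matrices, and no schedule can handle all fixed order parities with $d^{1-\alpha}$ observations. We start by making the model precise.

## 2 Measures of Access

Let $\mu$ be a symmetric distribution with finite support in $\mathbb R\setminus\{0\}$, such as a fair sign or a discretised Gaussian. The data matrix $X=(x_{aj})$ has size $m\times d$ and independent entries with law $\mu$. Its columns are $c_1,\dots,c_d$, and $X_{<a}$ denotes the rows before row $a$. We assume that $k$ divides $d$.

Let $S$ be a uniformly random set of $k$ features and $\zeta$ a fair sign, independent of each other and of $X$. Given these, the labels $y_a\in\{\pm1\}$ are independent, with

$$\mathsf E[y_a\mid X,S,\zeta]=\zeta\eta\prod_{j\in S}\operatorname{sgn}x_{aj},\qquad 0<\eta\le1 .\tag{2}$$

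The case $\eta=1$ is noiseless. The sign $\zeta$ only decides how the two classes are named.

A *kernel procedure* knows the labels and may be randomised. It accesses $X$ through three operations, chosen adaptively and in any order.

- **Pair query.** It chooses rows $a,b$, possibly equal, and functions $\psi_1,\dots,\psi_d$ with values in $\{0,\dots,M\}$. It receives $\sum_j\psi_j(x_{aj},x_{bj})$.
- **Score query.** It chooses a feature $j$ and a function $\varphi$ with values in $\{0,1\}$. It receives $\varphi(c_j)$.
- **Elimination.** It chooses a real function $\varphi_j$ for each surviving feature. The survivor with the smallest $\varphi_j(c_j)$ is discarded permanently, with ties broken by index. Its index and its column are disclosed.

The procedure has *budget* $(Q,M,B)$ if each row takes part in at most $Q$ pair queries and there are at most $Bd$ score queries in total. One kernel matrix costs $m$ pair queries per row. The procedure outputs $t$ surviving features, and it *succeeds* if they include $S$. We write

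$$\Lambda=Q\log(dM+1)+\log m .$$

Logarithms are natural. For a random sign vector $z$, we let $D(z)$ be the relative entropy of its law from the uniform law.

We analyse a procedure on a reference distribution $\mathsf P_0$, under which the labels are fair signs independent of $(X,S)$. Split the features at random into blocks $V_1,\dots,V_k$ of size $n=d/k$, and generate $S=\{s_1,\dots,s_k\}$ by drawing each $s_l$ uniformly from $V_l$.

The *record* $F$ of a run consists of the labels, the procedure's random choices, the partition, and all answers so far. For each pair query it also contains the $k$ partial sums over the blocks. Let $T_l$ be the set of survivors in $V_l$. Our bound rests on two properties.

**Property (I).** The record says little about most individual signs, even to an observer who also knows all earlier rows. Put

$$b_{aj}=\mathsf E_0[\operatorname{sgn}x_{aj}\mid F,X_{<a}],\qquad 
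\delta_{la}=\frac1n\sum_{j\in T_l}\mathsf E_0[b_{aj}^2\mid F],$$

$$\Delta_K(\varepsilon)=m\Big(\frac{4k\Lambda}{d}\Big)^{K}+4\Big(B+\varepsilon\log\frac e\varepsilon+\frac kd\Big),\tag{3}$$

with $\Delta_K(0)$ defined by continuity.

**Theorem 1 (Surviving Signs are Nearly Fair).** *Let $0<\varepsilon\le1$. Stop a procedure with budget $(Q,M,B)$ just after its $u$-th elimination, where $u\le\varepsilon d$, or at its end if it never eliminates. Under $\mathsf P_0$, the $k$ blocks of $X$ are independent given $F$. For every integer $K\ge1$,*

$$\frac1k\sum_{l=1}^k\sum_{a=1}^m\mathsf E_0\,\delta_{la}^K\le\Delta_K(\varepsilon).$$

The contribution of the kernel values is raised to the power $K$. Scores and eliminations contribute a term that does not grow with $m$.

**Property (II).** Knowing a little about each of two independent vectors does not allow one to exclude a weak correlation between them.

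**Theorem 2 (Correlation is Hard to Exclude).** *There is an absolute constant $C_0$ with the following property. Let $z,z'$ be independent random vectors in $\{\pm1\}^m$, and set $L_\eta=\mathsf E\prod_a(1+\eta z_az'_a)$. Then for $0\le\eta\le1$,*

$$\tfrac12(L_\eta+L_{-\eta})\ge1-C_0\eta^2\big(D(z)+D(z')\big).$$

The appendix contains the proofs of both theorems.

## 3 Lower Bounds via a Change of Measure

We combine the two properties to show that a procedure with a small budget loses relevant features almost as quickly as random elimination does.

**Theorem 3 (Kernel Search Loses Relevant Features).** *Consider problem (2) and any kernel procedure with budget $(Q,M,B)$.*

*(a) Let $k\ge3$ and $K=\lfloor(k-1)/2\rfloor$. For every integer $1\le r\le d-t$, with $\varepsilon=r/d$,*

$$\mathsf P(\text{success})\le(1-\varepsilon)^k+4C_0\,k\varepsilon\,\eta^2\Delta_K(\varepsilon).$$

*(b) Let $k\ge2$ and $K=\lfloor k/2\rfloor$. If the procedure uses only pair queries and score queries, then*

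$$\mathsf P(\text{success})\le kt/d+3C_0\,\eta^2\Delta_K(0).$$

The proof is in the appendix. It looks at the moment when a feature is discarded, and asks whether that feature could have been relevant. Its possible partners in the other blocks are divided into two groups. By Property (I), the product of the sign vectors in each group has small relative entropy, although the individual factors need not. By Property (II), the record then cannot rule out the parity relation.

The next theorem supplies the comparison with (1), and shows that both budget terms in (3) are needed.

**Theorem 4 (Sufficient Resources).** *Let $t=k$. Each of the following finds $S$ with probability at least $1-2/d$.*

*(a) The maximiser (1), using the unbiased estimator, a Gaussian kernel with fixed parameter $\sigma$ and the label kernel $\mathbf 1\{y=y'\}$, provided $m\ge C(k,\mu,\sigma)\,\eta^{-4}\log d$.*

*(b) A procedure with $Q=0$ and $B=m=\lceil10(k+1)\eta^{-2}\log d\rceil$.*

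*(c) A procedure with $B=0$, $M=1$ and $2k\le Q\le d$, provided $m\eta^2(Q/2d)^k\ge10(k+1)\log d$.*

*Proof.* (a) A set that does not contain $S$ has population HSIC zero. For $S$ the value is $\frac12\eta^2\lambda^k$, where, for independent $x,x'\sim\mu$,

$$\lambda=\mathsf E\big[\operatorname{sgn}(xx')e^{-\sigma(x-x')^2}\big]
=\tfrac12\mathsf E\big[e^{-\sigma(|x|-|x'|)^2}-e^{-\sigma(|x|+|x'|)^2}\big]>0 .$$

For kernels with values in $[0,1]$, the estimator is within $8\sqrt{\log(2/\delta)/m}$ of its population value with probability at least $1-\delta$ (Song et al., 2007, Theorem 2). Take $\delta=2d^{-k-1}$ and a union bound over the at most $d^k$ nonempty sets.

(c) In each row, read the signs of $Q$ randomly chosen features, using queries with $a=b$. A given $k$-set $A$ is read in full with probability $p=\binom Qk/\binom dk\ge(Q/2d)^k$. Let $N_A$ be the sum of $y_a\prod_{j\in A}\operatorname{sgn}x_{aj}$ over the rows where this happens, and output a set that maximises $|N_A|$.

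Given $S$ and $\zeta$, the $m$ contributions to $N_A$ are independent and lie in $[-1,1]$. Each has second moment $p$ and mean $\zeta\eta p\,\mathbf 1\{A=S\}$. By Bernstein's inequality, $\zeta N_S\le m\eta p/2$ has probability at most $e^{-m\eta^2p/10}$. For $A\neq S$, the event $|N_A|\ge m\eta p/2$ has at most twice that probability. A union bound finishes the proof.

(b) Read all signs by score queries, and argue as in (c) with $p=1$. ∎

For fixed $k$ and small $\eta$, the score budget $\eta^{-2}$ in Theorem 3 is therefore optimal up to a factor $O(\log d)$.

## 4 Connections to Earlier Work

Liu and Ruan (2024) showed that the population maximiser of HSIC can omit necessary features. In problem (2) the maximiser is correct and is cheap in observations, so the loss comes entirely from the search.

Several guarantees for kernel search are known. Dasgupta et al. (2013) prove consistency of a recursive elimination method in moderately high dimensions. Liu and Ruan (2020) recover pure interactions of order $k$ from about $d^{2(k-1)}\log d$ observations. The reweighted kernel machines of Zhu et al. (2025) use $d^{k-1+\delta}$ observations for such interactions. These are upper bounds for particular algorithms.

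Earlier negative results on kernels in high dimension concern a given statistic (Zhu et al., 2019; Yan & Zhang, 2022), or rotation invariant learners (Ng, 2004; Donhauser et al., 2021; Glasgow, 2023). Our procedures need have no invariance at all. They may treat every feature differently and learn their kernels from the data.

Communication lower bounds for learning usually divide the observations among the parties (Steinhardt et al., 2016; Dagan & Shamir, 2018). Hadar et al. (2019) divide the variables instead, and show that the cost of estimating a correlation to accuracy $\eta$ is of order $\eta^{-2}$ bits. A kernel matrix joins every pair of observations, and may disclose far more than $\eta^{-2}$ bits per feature. We know of no earlier lower bound that allows both kinds of access.

Our proofs borrow several ideas. Independence of the blocks given the record is the rectangle property of protocols (Kushilevitz & Nisan, 1997). Multiplying independent, slightly biased sources bit by bit is due to Santha and Vazirani (1986). Charging an adaptive choice by its information content follows Russo and Zou (2016). Theorem 2 is a dimension-free, entropic form of a correlation inequality of Chakrabarti and Regev (2012), from whom we take the averaging over $\pm\eta$. Its case of large $\eta$ uses a convolution argument of the kind found in Aldous and Diaconis (1987).

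## 5 Consequences for Variants of BAHSIC

We now express three families of methods as kernel procedures. Limits are taken as $d\to\infty$ with $k$ fixed, and $A\ge1$ is an arbitrary constant.

**Backward elimination.** Suppose $\mu$ has $s$ atoms. A kernel that is invariant under permutations of the features depends on two observations only through $s^2$ counts, one for each pair of values. This includes Gaussian, Laplace, polynomial and Hamming kernels. With any such kernels, BAHSIC is carried out exactly by the following procedure, which has budget $(s^2m,1,0)$.

> **Algorithm 1** BAHSIC as a kernel procedure
>
> 1. Obtain the counts for all pairs of observations.
> 2. Using the current counts and the labels, choose kernels and a batch size.
> 3. Let $\varphi(c)$ be minus the HSIC obtained after subtracting the contribution of a column $c$ from the current counts.
> 4. Eliminate a batch of features with $\varphi_j=\varphi$, and subtract their contributions.
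> 5. Return to step 2 until $t$ features remain.

In step 3, HSIC can be replaced by any function of the counts, the labels and $c$. This covers maximum mean discrepancy, kernel target alignment, SVM recursive feature elimination (Guyon et al., 2002), and wrappers that retrain and cross-validate a kernel machine for each candidate.

**Corollary 5 (Elimination Needs Nearly Linear Samples).** *Consider procedures with $B=0$, $Q\le m\log^Ad$, $\log M\le\log^Ad$ and $t\le d/2$. Let $\eta\in(0,1]$ be arbitrary, and fix $\alpha\in(0,1)$.*

*(a) There is a $k$, depending only on $\alpha$, such that $m\le d^{1-\alpha}$ implies $\mathsf P(\text{success})\le\alpha+o(1)$.*

*(b) For each $k\ge3$ there is a $c_k>0$ such that $m\le d^{K/(K+1)-\alpha}$ implies $\mathsf P(\text{success})\le1-c_k+o(1)$. Here $K=\lfloor(k-1)/2\rfloor$.*

*Proof.* We have $\Lambda\le m\,d^{o(1)}$, so the first term of (3) is at most $m^{K+1}d^{-K+o(1)}$. This tends to zero in (b), and also in (a) once $K\ge1/\alpha$. For fixed $\varepsilon<1/2$, Theorem 3(a) with $r=\lfloor\varepsilon d\rfloor$ gives

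$$\mathsf P(\text{success})\le(1-\varepsilon)^k+16C_0\,k\varepsilon^2\log(e/\varepsilon)+o(1).$$

With $\varepsilon=(\log k)/k$, the first two terms sum to $O((\log k)^3/k)$, which proves (a). For fixed $k$ and small $\varepsilon$ their sum is below one, which proves (b). ∎

For comparison, take $Q=m$ and a fixed $\eta$ in Theorem 4(c). Then $O((d^k\log d)^{1/(k+1)})$ observations suffice. Within the class of Corollary 5, the best exponent for success with probability tending to one thus lies between $1-\frac1{K+1}$ and $1-\frac1{k+1}$.

**Forward and mixed strategies.** One round computes the counts or distances for the current feature set. It then reads, to $b$ bits, the value of the criterion after adding or removing each single feature. Features removed in this way may return later. A run of $R$ rounds has $B=Rb$, and $Q=O(Rm)$ for fixed $s$.

**Learned feature weights.** Consider kernels that are functions of a weighted distance $\sum_jw_j\psi(x_j,x'_j)$, with each term rounded to $b$ bits. For an objective computed from the distance matrix and the labels, the formula for the derivative in $w_j$ involves only that matrix, the labels and $c_j$. Hence $R$ gradient steps, with derivatives read to $b$ bits, fit the budget $(Rm,2^b,Rb)$. This covers finite-precision versions of the weighting method of Weston et al. (2000). The updates of Zhu et al. (2025) have the same form.

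**Corollary 6 (Regrowth and Reweighting Do Not Suffice).** *Let $\eta=(\log d)^{-A}$, $t=o(d)$ and $\alpha>0$. Consider procedures with $Q\le m\log^Ad$ and with both $B$ and $\log M$ at most $\log^Ad$. If $k\ge3$, $K=\lfloor(k-1)/2\rfloor$ and $m\le d^{K/(K+1)-\alpha}$, then $\mathsf P(\text{success})\to0$. For procedures that use only pair and score queries, the same holds for $k\ge2$ with $K=\lfloor k/2\rfloor$.*

*Proof.* The first term of (3) tends to zero as before, and $\eta^2(B+1)\to0$. Apply Theorem 3(a) with $r=d-t$, or Theorem 3(b). ∎

On these same problems, for fixed $\mu$, the maximiser (1) needs only $O(\log^{4A+1}d)$ observations.

## 6 Conclusion

Concentration of HSIC makes its global maximiser very economical in observations. On parity problems, this economy cannot be passed on to a search that uses few kernel matrices and few bits of each feature score. The obstruction survives changes of kernel, adaptive tuning and reuse of the sample.

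Our bounds do not determine the exact exponent for a given $k$. They also do not cover kernels that cannot be computed from a limited number of finite-precision sums over features. Finally, the procedures in Theorem 4 use exhaustive search. They mark the limits of the model, and particular criteria may need many more observations.

## Appendix

We use the chain rule, convexity and data processing for relative entropy, and its superadditivity with respect to a product measure. We also use $\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P')$, and the fact that a single sign $z$ with mean $b$ satisfies

$$b^2/2\le D(z)\le b^2.\tag{4}$$

Products of vectors are taken coordinatewise.

**Proof of Theorem 1.** All probabilities refer to $\mathsf P_0$. Let $\xi$ consist of the labels, the procedure's randomness and the partition. It is independent of $X$, and given $\xi$ the run is a function of $X$.

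*Independence.* Fix a value of $F$. Each partial sum constrains one block, and each score answer constrains one column. An elimination fixes a column $c_j$, and requires of each other survivor $j'$ that $(\varphi_{j'}(c_{j'}),j')$ exceed the now known pair $(\varphi_j(c_j),j)$ lexicographically. The matrices consistent with $F$ therefore form a product set over the blocks. Hence the blocks are conditionally independent.

*Heavy rows.* Fix $l$ and write $T=T_l$. Define the $F$-measurable quantities

$$D_a=\mathsf E_0\Big[\mathrm{KL}\big(\mathrm{law}(X_{a,T}\mid F,X_{<a})\,\big\|\,\mu^{T}\big)\,\Big|\,F\Big],\qquad I=\{a:D_a>2\Lambda\}.$$

They are bounded because $\mu$ has finite support. Superadditivity, data processing and (4) give

$$\delta_{la}\le\min\{1,\,2D_a/n\}.\tag{5}$$

Let $U=I\times T$, and let $X_{U^c}$ denote all other entries of $X$. Given $F$, apply the chain rule to the rows of $X_U$ in increasing order, conditionally on $X_{U^c}$. The conditioning in the term for row $a$ includes $X_{<a}$. Convexity thus yields

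$$\mathsf E_0\sum_{a\in I}D_a\le\mathsf E_0\,\mathrm{KL}\big(\mathrm{law}(X_U\mid F,X_{U^c})\,\big\|\,\mu^U\big).\tag{6}$$

*Replaying the run.* Let $W$ list, in order, the answers to score queries in block $l$ and the block $l$ partial sums of those pair queries that involve a row of $I$. Suppose it has $N_l$ entries of the first kind and $N'$ of the second. Then $N'\le Q|I|$.

The triple $Y=(I,T,W)$ is a function of $F$. Conversely, $F$ can be rebuilt step by step from $(\xi,Y,X_{U^c})$. Every score answer and partial sum that is absent from $W$ can be computed from $X_{U^c}$. No feature of $T$ is discarded, so each elimination removes the minimiser among the survivors outside $T$, whose columns are known.

For a possible value $v$ of $Y$, with corresponding set of entries $U(v)$, put

$$\pi_v=\mathsf P_0(Y=v\mid\xi,X_{U(v)^c}).$$

By the replay, the conditional law in (6) on the event $Y=v$ is $\mu^{U(v)}$ conditioned on an event of probability $\pi_v$. The right side of (6) therefore equals $\mathsf E_0\log(1/\pi_Y)$.

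*Counting.* Assign to $v=(I,T,W)$ the weight

$$w(v)=m^{-|I|}\,\varepsilon^{|V_l\setminus T|}\,2^{-N_l}\,(dM+1)^{-N'}.$$

For fixed $I,T,\xi$ and $X_{U^c}$, the lists $W$ with $\pi_v>0$ are distinct leaves of the replay's decision tree. Its nodes have at most $2$ or $dM+1$ children, according to the kind of query. By Kraft's inequality, the product of the last two factors of $w$ sums to at most one over these lists. Consequently

$$\mathsf E_0\frac{w(Y)}{\pi_Y}=\mathsf E_0\sum_vw(v)\mathbf 1\{\pi_v>0\}\le\Big(1+\frac1m\Big)^m(1+\varepsilon)^n\le e^{1+\varepsilon n}.$$

Jensen's inequality and (6) now give

$$\mathsf E_0\sum_{a\in I}D_a\le1+\varepsilon n+\mathsf E_0\Big[|V_l\setminus T|\log\frac1\varepsilon+N_l+\Lambda|I|\Big].$$

By the definition of $I$ we have $\Lambda|I|\le\frac12\sum_{a\in I}D_a$, so this term can be absorbed on the left. Sum over the blocks, restoring the index $l$. Since $\sum_l|V_l\setminus T_l|\le\varepsilon d$ and $\sum_lN_l\le Bd$,

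$$\sum_l\mathsf E_0\sum_{a\in I_l}D_{la}\le2\Big(k+\varepsilon d\log\frac e\varepsilon+Bd\Big).\tag{7}$$

By (5), a row outside $I_l$ has $\delta_{la}^K\le(4\Lambda/n)^K$, and a row in $I_l$ has $\delta_{la}^K\le2D_{la}/n$. Summing these bounds, using (7) and dividing by $k$ proves the claim. ∎

**Proof of Theorem 2.** Let $\beta,\gamma$ be the laws of $z,z'$, and put $D=D(z)+D(z')$.

*Large $\eta$.* Fix a sign vector $w$ and let $\gamma_w(x)=\gamma(xw)$. Comparing both $\beta$ and $\gamma_w$ with the uniform law gives $\|\sqrt\beta-\sqrt{\gamma_w}\|_2^2\le2D$. By Cauchy–Schwarz,

$$2^m\mathsf P(zz'=w)\ge\Big(\sum_x\sqrt{\beta(x)\gamma_w(x)}\Big)^2=\Big(1-\tfrac12\|\sqrt\beta-\sqrt{\gamma_w}\|_2^2\Big)^2\ge1-2D .$$

Each of $L_{\pm\eta}$ is an average of the left side over $w$. This proves the claim for $\eta>1/8$, with constant $128$.

*A coupling for small $\eta$.* Let $|\eta|\le1/8$, of either sign. Set

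$$p_a=\mathsf E[z_a\mid z_{<a}],\qquad q_a=\mathsf E[z'_a\mid z'_{<a}].$$

The chain rule and (4) give $\sum_a\mathsf E(p_a^2+q_a^2)\le2D$. Let $\nu$ have density

$$\prod_a\big(1+\eta(z_a-p_a)(z'_a-q_a)\big)$$

with respect to $\beta\otimes\gamma$. Each factor is at least $1/2$. Given the past, it averages to one over either $z_a$ or $z'_a$. Hence $\nu$ is a probability measure, under which $z_a$ and $z'_a$ have conditional means $p_a$ and $q_a$ given the joint past. In particular, its marginals are $\beta$ and $\gamma$.

We claim that for any functions $f(z)$ and $f'(z')$,

$$|\mathrm{Cov}_\nu(f,f')|\le\tfrac{|\eta|}2(\mathrm{Var}f+\mathrm{Var}f').\tag{8}$$

The martingale increments of $f$ under $\beta$ have the form $h_a(z_{<a})(z_a-p_a)$. Those of $f'$ under $\gamma$ have the form $h'_a(z'_{<a})(z'_a-q_a)$. Both remain martingale increments under $\nu$ for the joint filtration. Therefore

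$$\mathrm{Cov}_\nu(f,f')=\eta\sum_a\mathsf E_\nu\big[h_ah'_a(1-p_a^2)(1-q_a^2)\big].$$

The expression in brackets has absolute value at most $\frac12[h_a^2(1-p_a^2)+h_a'^2(1-q_a^2)]$. Taking expectations and summing gives (8).

*Expansion.* Jensen's inequality under $\nu$ gives

$$\log L_\eta\ge\sum_a\mathsf E_\nu\, g(p_a,q_a,\eta),$$

where, for independent signs $\theta,\theta'$ with means $p,q$, and with $\rho=(\theta-p)(\theta'-q)$,

$$g(p,q,\eta)=\mathsf E\Big[(1+\eta\rho)\log\frac{1+\eta\theta\theta'}{1+\eta\rho}\Big].$$

The function $g$ is smooth on a neighbourhood of $[-1,1]^2\times[-\frac18,\frac18]$. It satisfies $g(p,q,0)=0$ and $\partial_\eta g(p,q,0)=pq$. Thus $g=\eta pq+\eta^2G(p,q,\eta)$ with $G$ smooth.

At $p=q=0$ we have $\rho=\theta\theta'$, so $G(0,0,\eta)=0$. Flipping both signs shows that $G(-p,-q,\eta)=G(p,q,\eta)$, so the gradient of $G$ in $(p,q)$ also vanishes at the origin. Taylor's theorem gives $|G|\le C_1(p^2+q^2)$ for an absolute constant $C_1$.

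Apply (8) to $f=p_a$ and $f'=q_a$, whose means are $\mathsf Ez_a$ and $\mathsf Ez'_a$. Summing over $a$, we obtain

$$\log L_\eta\ge\eta\sum_a\mathsf Ez_a\,\mathsf Ez'_a-(2C_1+1)\eta^2D .$$

The first term cancels when we average over $\pm\eta$. The inequality $L\ge1+\log L$ completes the proof. ∎

**Proof of Theorem 3.** The law of $(X,y,S)$ in problem (2) has density

$$L=\frac12\sum_{\zeta=\pm1}\prod_a\Big(1+\zeta\eta\,y_a\prod_{l=1}^k\operatorname{sgn}x_{as_l}\Big)$$

with respect to $\mathsf P_0$. Under $\mathsf P_0$, given $X$ and the record, the $s_l$ remain independent and uniform in their blocks.

*Products of surviving columns.* Fix a record $F$ and a set $J$ of $K$ blocks, each containing a survivor. Draw $s_l$ uniformly from $T_l$, independently for $l\in J$, and set $z_J=\prod_{l\in J}\operatorname{sgn}c_{s_l}$. All laws in this step are conditional on $F$.

Given also $(s_l)_{l\in J}$ and $X_{<a}$, coordinate $a$ of $z_J$ has mean $\prod_{l\in J}b_{as_l}$, by independence of the blocks. For the same reason, $b_{as_l}$ depends only on $s_l$ and block $l$, so these factors are independent. The chain rule, convexity and (4) give

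$$D(z_J)\le\sum_a\prod_{l\in J}\frac{n\,\delta_{la}}{|T_l|}.$$

By the inequality of arithmetic and geometric means,

$$D(z_J)\prod_{l\in J}\frac{|T_l|}n\le\frac1K\sum_{l\in J}\sum_a\delta_{la}^K.\tag{9}$$

*Part (a).* We may let the procedure finish by eliminating every feature outside its output, using constant functions $\varphi_j$. It then makes exactly $d-t$ eliminations. Let $\tau$ be the first one that removes a member of $S$, with $\tau=\infty$ if there is none. Success requires $\tau>r$. Under $\mathsf P_0$ the order of elimination is independent of $S$, so

$$\mathsf P_0(\tau>r)\le(1-\varepsilon)^k.$$

Fix $u\le r$. Let $F$ be the record just after elimination $u$, and suppose this elimination removes $j\in V_i$. The event $\tau=u$ says that $s_i=j$ and that $s_l\in T_l$ for all $l\ne i$. Its conditional probability is

$$\omega=\frac1n\prod_{l\ne i}\frac{|T_l|}n .$$

Suppose $\omega>0$, and condition on $F$ and $\tau=u$. Choose disjoint sets $J,J'$ of $K$ blocks, neither containing $i$. Put

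$$z'=z_{J'},\qquad z=y\prod_{l\notin J'}\operatorname{sgn}c_{s_l}.$$

These vectors are independent. Moreover, $z$ is $z_J$ multiplied by an independent sign vector, so $D(z)\le D(z_J)$. Theorem 2 gives

$$\mathsf E_0[L\mid F,\tau=u]\ge1-C_0\eta^2\big(D(z_J)+D(z_{J'})\big).$$

Multiply by $\omega$, apply (9) to $J$ and $J'$, and take expectations. By Theorem 1,

$$\mathsf P(\tau=u)\ge\mathsf P_0(\tau=u)-\frac{C_0\eta^2}{nK}\sum_{l,a}\mathsf E_0\delta_{la}^K\ge\mathsf P_0(\tau=u)-\frac{C_0\eta^2k}{nK}\Delta_K(\varepsilon).$$

Sum over $u\le r$. Since $r/n=k\varepsilon$ and $k/K\le4$, this proves (a).

*Part (b).* Let $F$ be the final record, and let $\mathcal E$ be the event that the output is disjoint from $S$. Then $\mathsf P_0(\mathcal E)\ge1-kt/d$. Let $T'_l$ be the part of $V_l$ outside the output. Given $F$, the event $\mathcal E$ has probability $\prod_l|T'_l|/n$, and on it the $s_l$ are independent and uniform in the $T'_l$.

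The derivation of (9) applies with $T'_l$ in place of $T_l$ on the left, because restricting the sum that defines $\delta_{la}$ can only decrease it. Choose two disjoint sets of $K=\lfloor k/2\rfloor$ blocks and argue as in (a), letting $\varepsilon\to0$ in Theorem 1. This gives

$$\mathsf P(\mathcal E)\ge\mathsf P_0(\mathcal E)-C_0\eta^2\frac kK\Delta_K(0).$$

The procedure fails on $\mathcal E$, and $k/K\le3$. ∎
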